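# Sharp bias exponents for model-free policy evaluation from sequentially sampled transitions

Claude

*Autonomous unpublished manuscript*

**Résumé :** The model-free Monte Carlo estimator of Fonteneau, Murphy, Wehenkel and Ernst has a bias at most linear in the sparsity $\alpha$ of its sample, provided the state-action pairs are fixed in advance. We determine how much of this guarantee can be kept when the pairs depend on earlier observations through a rule that is not disclosed to the estimator. We consider Lipschitz problems on a $d$-dimensional state-action cube, with bounded rewards and a fixed horizon $T\ge2$. No estimator then has worst-case bias $O(\alpha)$. Among estimators with bounded mean squared error, the best exponent of $\alpha$ is $(d+2)/(d+4)$ if the guaranteed sparsity is announced to the estimator, and $d/(d+2)$ if one estimator must serve for every sparsity. The lower bounds use a single data-dependent decision. A smoothed estimator matches them up to logarithmic factors.

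**Mots-clés :** reinforcement learning, policy evaluation, adaptive sampling, lower bounds

## 1 Introduction

In medicine, finance and engineering, a control policy often has to be assessed from records that were collected for another purpose. Variance and bias play different roles in such an assessment. Variance disappears when the estimates from many independent records are averaged, whereas bias remains.

Fonteneau et al. (2010) control the bias separately. Their model-free Monte Carlo (MFMC) estimator assembles $p$ "broken trajectories" of length $T$ from recorded one-step transitions. If every ball of radius $\alpha$ contains $pT$ sampled state-action pairs, its bias on Lipschitz problems is $O(\alpha)$, whatever the noise level. The analysis fixes the pairs first and draws the disturbances afterwards. Records of trajectories, or of an agent that learns, are not of this kind, since the choice of the next pair depends on what has already been observed.

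We ask how far this bias bound can be extended to such samples, by any estimator that does not know the sampling rule. Take a $d$-dimensional state-action cube, rewards in $[0,1]$, fixed $T\ge2$ and $p$, and estimators with bounded mean squared error. The largest $\gamma$ for which a worst-case bias $O(\alpha^\gamma)$ is attainable is the following.

| State-action pairs | Is $\alpha$ announced? | Largest $\gamma$ |
|---|---|---|
| fixed in advance | either way | $1$ (attained by MFMC) |
| chosen sequentially | yes | $(d+2)/(d+4)$ |
| chosen sequentially | no | $d/(d+2)$ |

The second line is caused by the chaining of transitions and has no counterpart at horizon one. By moving its pairs a distance of order $\alpha$, an experimenter moves their successors, and so steers the estimator towards rewards that have already been seen. The third line is caused by optional stopping. There the best exponent for the bias is no better than the one for the total error.

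After reviewing earlier work in Section 2, we set up the problem in Section 3 and state our results in Section 4. Section 5 works out an example. Complete proofs are in the Appendix.

## 2 Related Work

The closest results are those of Fonteneau et al. (2010, 2013), which assume that the disturbances are independent of the sampled pairs. Giegrich et al. (2023) draw attention to this restriction. They prove that a nearest-neighbor resampling estimator is consistent on independent episodes. Haußmann et al. (2026) obtain minimax rates for fitted Q-iteration with adaptive data and continuous actions, for the loss of the learned policy. Neither work gives a lower bound on the bias.

In finite spaces, the first visits to each state-action pair behave like independent draws however the data are gathered. This underlies the queue-based evaluator of Mandel et al. (2016) and the tape model of Madhow et al. (2023). Adaptive sampling is known to bias particular estimators, such as sample means in bandits (Nie et al. (2018); Shin et al. (2019); Wang et al. (2026)). When enough visits are guaranteed, that bias is removed by keeping only the first ones. In our setting no estimator restores the fixed-design guarantee.

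Low (1995) and Derumigny & Schmidt-Hieber (2023) show that, in nonparametric estimation, a small bias forces a large variance. On a fixed design the MFMC estimator accepts this trade and reaches bias $O(\alpha)$ with bounded variance. Our lower bounds therefore need a further ingredient, which is a comparison between sampling rules.

Several of our tools are borrowed. Localized reward perturbations are classical (Stone (1980)), and averaging a derivative over a parameter range is the idea behind the van Trees inequality (Gill & Levit (1995)). Our estimator combines the first-visit principle with the kernel-based recursion of Ormoneit & Sen (2002).

## 3 Problem statement

Let $\mathcal X=[0,1]^{d_X}$ and $\mathcal U=[0,1]^{d_U}$, with $d_X\ge1$, $d_U\ge0$ and $d=d_X+d_U$. Both carry the $\ell_1$ norm, and $\Delta$ is the $\ell_1$ distance on $\mathcal Z=\mathcal X\times\mathcal U$. The system obeys
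$$x_{t+1}=f(x_t,u_t,w_t),\qquad r_t=\rho(x_t,u_t,w_t)\in[0,1],\qquad t=0,\dots,T-1,$$
with unobserved i.i.d. disturbances $w_t\sim p_{\mathcal W}$. The policy to evaluate is $u_t=h(t,x_t)$, and its expected return from $x_0$ is $J=\mathbb E\sum_t r_t$.

Fix $L\ge2$. A *problem* is a tuple $(f,\rho,p_{\mathcal W},h,x_0)$ such that $f(\cdot,w)$, $\rho(\cdot,w)$ and $h(t,\cdot)$ are $L$-Lipschitz for all $w$ and $t$.

A *protocol* fixes a size $n$ and produces a sample $\mathcal F_n=[(z^l,r^l,y^l)]_{l=1}^n$. The pair $z^l=(x^l,u^l)$ is a measurable function of the first $l-1$ transitions. A fresh disturbance $w^l$ then gives $r^l=\rho(z^l,w^l)$ and $y^l=f(z^l,w^l)$. The protocol is *prescribed* if its pairs do not depend on the observations.

The $k$-sparsity $\alpha_k(\mathcal P_n)$ of $\mathcal P_n=[z^l]_{l=1}^n$ is the supremum over $z\in\mathcal Z$ of the distance from $z$ to its $k$-th nearest pair, counted with multiplicity. For a given integer $p\ge1$, let $\Pi(\alpha)$ be the set of protocols that achieve $\alpha_{pT}(\mathcal P_n)\le\alpha$ whatever they observe.

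An *estimator* $\hat J$ is a measurable function of the ordered sample, of $h$ and $x_0$, and of an independent random seed. It may depend on $d_X,d_U,T,L$ and $p$, but it is not told the protocol. Its worst-case bias and error are
$$B(\hat J,\alpha)=\sup\big|\mathbb E\hat J-J\big|,\qquad R(\hat J,\alpha)=\sup\big(\mathbb E(\hat J-J)^2\big)^{1/2}.$$
The suprema range over all problems and all protocols in $\Pi(\alpha)$. A non-integrable estimator has infinite bias. Any estimator with values in $[0,T]$ has $R\le T$.

## 4 The smallest achievable bias

Section 4.1 recalls what holds for prescribed protocols. Section 4.2 describes an estimator for sequential ones, and Section 4.3 gives the lower and upper bounds.

### 4.1 MFMC estimator

The MFMC estimator builds $p$ broken trajectories one after another, each starting from $x_0$. In state $x$ at time $t$, it takes the unused transition whose pair is nearest to $(x,h(t,x))$, with ties going to the lowest index. It collects the reward of that transition and moves to its successor. The output $\mathfrak M_p$ is the average of the $p$ returns.

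Theorem 4.1 of Fonteneau et al. (2010) states that, under a prescribed protocol,
$$|\mathbb E\,\mathfrak M_p-J|\le C\,\alpha_{pT}(\mathcal P_n),\qquad C=L_\rho\sum_{t=0}^{T-1}\sum_{i=0}^{T-t-1}[L_f(1+L_h)]^i,\tag{1}$$
where $L_f,L_\rho,L_h$ are the Lipschitz constants of $f,\rho,h$.

### 4.2 Smoothed estimator

This estimator has two parameters, $0<\alpha\le b\le1$, and is intended for protocols in $\Pi(\alpha)$.

1. Fix a maximal set $\mathcal C\subset\mathcal Z$ of *centers* whose mutual distances exceed $2\alpha$. Let $g_t(x)$ be the center nearest to $(x,h(t,x))$, with a fixed rule for ties. It lies within $2\alpha$ of that pair.
2. The closed $\alpha$-balls around the centers are disjoint. In the ball around $e\in\mathcal C$, retain the $pT$ earliest transitions. Label them $(e,t,i)$, with $0\le t<T$ and $1\le i\le p$, in a fixed order.
3. For $c,e\in\mathcal C$, let $\kappa(c,e)=\exp(-\Delta(c,e)/b)\big/\sum_{e'\in\mathcal C}\exp(-\Delta(c,e')/b)$.
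4. With terms of time index $T$ read as zero, compute backwards
$$\hat V_t(c)=\sum_{e\in\mathcal C}\kappa(c,e)\,\frac1p\sum_{i=1}^p\Big[r^{e,t,i}+\hat V_{t+1}\big(g_{t+1}(y^{e,t,i})\big)\Big].$$

The output is $\mathfrak S_{\alpha,b}=\hat V_0(g_0(x_0))\in[0,T]$. It is the mean return of a broken trajectory whose transitions are drawn at random with the weights $\kappa$.

### 4.3 Analysis of the bias

**Lower bound when the sparsity is announced.**
In the first theorem the estimator may be designed for the given $\alpha$ (proof in Appendix A).

**Theorem 4.1 (Announced sparsity)**
*Let $T\ge2$, $p\ge1$ and $0<\alpha\le1/4$.*

*(i) Every estimator satisfies*
$$B(\hat J,\alpha)\ge\frac1{20000\,d}\left[\alpha+\Big(\frac{\alpha^{d+1}}{pT}\Big)^{\frac1{d+2}}\right].$$

*(ii) Every estimator with $R(\hat J,\alpha)\le A$, where $A\ge1$, satisfies*
$$B(\hat J,\alpha)\ge\frac1{20000\,d}\left[\alpha+\Big(\frac{\alpha^{d+2}}{pT\log(A/\alpha)}\Big)^{\frac1{d+4}}\right].$$

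Part (i) excludes a bound of the form (1) for every estimator and every constant $C$. Part (ii) shows that even a variance growing like a power of $1/\alpha$ cannot raise the exponent above $(d+2)/(d+4)$.

The condition $T\ge2$ is needed. For $T=1$, the average of the first $p$ rewards observed within distance $\alpha$ of $(x_0,h(0,x_0))$ has bias at most $L\alpha$, by Lemma C.1.

**Lower bound when the sparsity is not announced.**
The MFMC estimator achieves (1) without being given $\alpha$. On sequential samples, this requirement has a further cost (proof in Appendix B).

**Theorem 4.2 (Unannounced sparsity)**
*Let $T,p\ge1$. There is $c=c(d,T,p)>0$ such that every estimator $\hat J$ that does not depend on $\alpha$ and has $R(\hat J,1/4)<\infty$ satisfies*
$$\limsup_{\alpha\to0}\ B(\hat J,\alpha)\,\frac{\log^{3/2}(1/\alpha)}{\alpha^{d/(d+2)}}\ \ge\ c .$$

Both proofs use only deterministic dynamics, a constant policy, and protocols that make at most one decision. Such a protocol follows a fixed list of pairs, compares a weighted sum of the rewards with a threshold, and continues with one of two fixed lists. These families of problems and protocols do not depend on the estimator. When $d_X=d_U$, the sample can moreover be taken to be one unbroken trajectory (Remark B.1).

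**Matching upper bounds.**
Define an estimator $\mathfrak S$ that needs no announcement as follows. Let $\hat\alpha$ be the smallest of the numbers $1,\frac12,\frac14,\dots$ that is at least $\alpha_{pT}(\mathcal P_n)$. Set
$$\mathfrak S=\mathfrak S_{\hat\alpha,\hat b},\qquad \hat b=\max\{\hat\alpha,(\hat\alpha^d/p)^{1/(d+2)}\},$$
and set $\mathfrak S=0$ if there is no such number.

**Theorem 4.3 (Bias of the smoothed estimator)**
*There is $K=K(d,T,L)$ such that the following hold for all $p\ge1$ and $0<\alpha\le1$.*

*(i) With $b=\max\{\alpha,(\alpha^{d+2}/p)^{1/(d+4)}\}$,*
$$B(\mathfrak S_{\alpha,b},\alpha)\le K\Big[\alpha+\Big(\frac{\alpha^{d+2}}p\Big)^{\frac1{d+4}}\Big],\qquad R(\mathfrak S_{\alpha,b},\alpha)\le K\Big[\alpha+\frac1{\sqrt p}\Big].$$

*(ii) The estimator $\mathfrak S$ satisfies*
$$B(\mathfrak S,\alpha)\le R(\mathfrak S,\alpha)\le K\Big[\alpha+\Big(\frac{\alpha^{d}}p\Big)^{\frac1{d+2}}\Big].$$

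The proof is in Appendix C. Part (i) matches Theorem 4.1(ii) jointly in $\alpha$ and $p$, up to a factor of order $\log^{1/(d+4)}(1/\alpha)$. In particular, with announced sparsity, a bounded estimator recovers the linear bias bound when $p$ is of order $\alpha^{-2}$. For $T\ge2$ it cannot do so when $p=o(\alpha^{-2}/\log(1/\alpha))$. Part (ii) matches the exponent of Theorem 4.2.

## 5 Illustration

This section shows the mechanism of Theorem 4.1 acting on the MFMC estimator.

**Problem statement.**
Take $\mathcal X=[0,1]$, a single action, $T=2$ and $x_0=1/4$. Let $M\ge8$ be a multiple of 4, let $w$ be uniform on $[0,1]$, and set
$$f(x,w)=\tfrac34+2\,\mathrm{dist}(x,\mathbb Z/M),\qquad \rho(x,w)=w .$$
Then $J=1$.

The protocol first visits each of $\frac12,\frac12+\frac1M,\dots,1-\frac1M$ exactly $2p$ times. Let $Y$ and $Y'$ be the averages of the first $p$ rewards at $\frac34$ and at $\frac34+\frac1M$. If $Y\ge Y'$, it then visits each of $0,\frac1M,\dots,\frac12-\frac1M$ exactly $2p$ times. Otherwise it visits the same points shifted by $\frac1{2M}$. In both cases $\alpha_{2p}\le1/M$.

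**Results.**
Every broken trajectory starts with a transition of the second phase, whose reward has mean $1/2$. Its successor is $\frac34$ if $Y\ge Y'$, and $\frac34+\frac1M$ otherwise. The second rewards therefore average to $\max(Y,Y')$, and
$$\mathbb E\,\mathfrak M_p-J=\tfrac12\,\mathbb E|Y-Y'| .$$
This equals $1/6$ for $p=1$ and is asymptotic to $(12\pi p)^{-1/2}$ for large $p$. It does not decrease with $M$. Under a prescribed protocol, (1) would give zero bias, since $L_\rho=0$.

Smoothing over a width $b$ limits this effect. In dimension $d$ it averages about $p(b/\alpha)^d$ rewards, and a shift of size $\alpha$ changes their weights by a fraction $\alpha/b$. The steering is then worth $(\alpha/b)^{1+d/2}p^{-1/2}$, while the smoothing itself costs $b$. These two terms balance at the rate of Theorem 4.3(i).

## 6 Conclusions

We have determined the best exponent of the sparsity in the bias of policy evaluation from sequential samples, for Lipschitz problems on a cube with bounded rewards, $T\ge2$ and estimators with bounded mean squared error. The exponent 1 of the MFMC estimator falls to $(d+2)/(d+4)$ when the sparsity is announced, and to $d/(d+2)$ when it is not. For a scalar state and a scalar action, the three exponents are $1$, $2/3$ and $1/2$.

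Several questions remain. We have not closed the logarithmic gaps, and we have not optimized the dependence on $T$. For estimators of unrestricted variance with announced sparsity, we only locate the exponent between $(d+2)/(d+4)$ and $(d+1)/(d+2)$. Finally, our lower bounds rely on the threshold being hidden from the estimator. They do not cover a disclosed protocol, or independent episodes of one fixed behavior policy.

## References

Derumigny, A. & Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Annals of Statistics*, 51.

Fonteneau, R., Murphy, S., Wehenkel, L. & Ernst, D. (2010). Model-free Monte Carlo-like policy evaluation. *AISTATS* and *CAp*.

Fonteneau, R., Murphy, S., Wehenkel, L. & Ernst, D. (2013). Batch mode reinforcement learning based on the synthesis of artificial trajectories. *Annals of Operations Research*, 208.

Giegrich, M., Oomen, R. & Reisinger, C. (2023). K-nearest-neighbor resampling for off-policy evaluation in stochastic control. arXiv:2306.04836.

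Gill, R. & Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. *Bernoulli*, 1.

Haußmann, M., Çelikok, M. M. & Kandemir, M. (2026). Fitted Q-iteration with continuous actions and adaptive data: smoothed coverage and minimax rates. arXiv:2605.05791.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.

Low, M. (1995). Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics*, 23.

Madhow, S., Qiao, D., Yin, M. & Wang, Y.-X. (2023). Offline policy evaluation for reinforcement learning with adaptively collected data. arXiv:2306.14063.

Mandel, T., Liu, Y.-E., Brunskill, E. & Popović, Z. (2016). Offline evaluation of online reinforcement learning algorithms. *AAAI*.

Nie, X., Tian, X., Taylor, J. & Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. *AISTATS*.

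Ormoneit, D. & Sen, S. (2002). Kernel-based reinforcement learning. *Machine Learning*, 49.

Shin, J., Ramdas, A. & Rinaldo, A. (2019). Are sample means in multi-armed bandits positively or negatively biased? *NeurIPS*.

Stone, C. (1980). Optimal rates of convergence for nonparametric estimators. *Annals of Statistics*, 8.

Wang, L., Chen, Y. & Lu, J. (2026). Sharp characterization of bias in post-bandit inference. arXiv:2608.01069.

# Appendix

We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. We use the following bounds of Hoeffding (1963). Let the $r^l\in[0,1]$ be independent, $S=\sum_l a_l(r^l-\mathbb Er^l)$ and $V=\sum_l a_l^2$. Then
$$\mathbb E\exp(\lambda S)\le\exp(\lambda^2V/8),\qquad \mathbb P(|S|>\delta)\le2\exp(-2\delta^2/V).$$

## A Proof of Theorem 4.1

We start with two lemmas that serve for both lower bounds.

**Lemma A.1 (From thresholds to correlations)**
*Let $D$ and $DS$ be integrable. Suppose that $|\mathbb E[D\mathbf 1_{S>s}]|\le\varepsilon$ and $|\mathbb E[D\mathbf 1_{S\le s}]|\le\varepsilon$ for all real $s$. Then, for every $\delta>0$,*
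$$|\mathbb E[DS]|\le2\delta\varepsilon+\mathbb E\big[|DS|\mathbf 1_{|S|>\delta}\big].$$
*If $\|D\|_2$ and $\|S\|_4$ are finite, the last term is at most $\|D\|_2\|S\|_4\,\mathbb P(|S|>\delta)^{1/4}$.*

**Proof of Lemma A.1**
The truncation of $S$ to $[-\delta,\delta]$ equals
$$\int_0^\delta\mathbf 1_{S>s}\,ds-\int_{-\delta}^0\mathbf 1_{S\le s}\,ds,$$
and it differs from $S$ by at most $|S|\mathbf 1_{|S|>\delta}$. Fubini's theorem gives the first claim and Hölder's inequality the second. ∎

**Lemma A.2 (A family of rewards)**
*Let $w$ be uniform on $[0,1]$. For $0<\theta\le1/16$ put $q(\theta,w)=\theta^{-1}\log(1-w+w\exp\theta)$, and put $q(0,w)=w$. Then $q$ takes values in $[0,1]$ and is 1-Lipschitz in $\theta$. The variable $q(\theta,w)$ has density $\exp(\theta(r-\frac12)-\psi(\theta))$ on $[0,1]$, where $0\le\psi(\theta)\le\theta^2/8$. Its mean $\bar r(\theta)$ satisfies $\bar r(0)=1/2$ and $\bar r'\ge1/13$.*

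**Proof of Lemma A.2**
The map $q(\theta,\cdot)$ is the quantile function of the stated density. The bounds on the normalizing constant $\psi$ follow from Jensen's and Hoeffding's inequalities.

Let $k_w(\theta)=\log(1-w+w\exp\theta)$. Then $q(\theta,w)=\int_0^1k_w'(s\theta)\,ds$ and $0\le k_w''\le1/4$, which gives the Lipschitz bound.

Finally, $\bar r'(\theta)$ is the variance of the density. Since the density is at least $\exp(-\theta)$, this variance is at least $\exp(-1/16)/12\ge1/13$. ∎

**Common setting.**
Let $\mathbf e_1$ be the first coordinate vector of the state. Let $x^*$ and $u^*$ have all coordinates equal to $3/4$, and set
$$x_0=x^*-\tfrac12\mathbf e_1,\qquad z_0=(x_0,u^*),\qquad z^*=(x^*,u^*),\qquad h\equiv u^*.$$
Put $f_0(x,u)=u$ if $d_X=d_U$, and $f_0\equiv x^*$ otherwise. In both cases $f_0$ is 1-Lipschitz and $f_0(x,u^*)=x^*$.

The disturbances are uniform on $[0,1]$. The rewards are $\rho(z,w)=q(\theta(z),w)$, for a 1-Lipschitz function $\theta:\mathcal Z\to[0,1/16]$ that we call the *tilt*.

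**Proof of Theorem 4.1**
Write $B=B(\hat J,\alpha)$, which we may assume finite. Let $H$ be an integer with $1\le H\le1/\alpha$, to be chosen in Step 5. Set
$$M=4\lceil d/\alpha\rceil,\qquad\eta=\frac1{4M}\in\Big[\frac{\alpha}{32d},\frac\alpha{16d}\Big],\qquad b=H\eta\le\frac1{16}.$$

*Step 1: the problems.* For a $\frac12$-Lipschitz function $a:\mathcal Z\to[0,b]$, let
$$f_a(z)=f_0(z)+a(z)\chi(z)\mathbf e_1,\qquad\chi(z)=(1-8\Delta(z,z_0))_+ .$$
The product $a\chi$ has Lipschitz constant at most $\frac12+8b\le1$, so $f_a$ is 2-Lipschitz. Where $\chi>0$, the first coordinate of $f_0$ is at most $7/8$, so $f_a$ maps into $\mathcal X$.

We use two tilts, $\theta\equiv0$ and
$$\theta^*(z)=\big(b-\Delta(z,z^*+b\mathbf e_1)\big)_+ .$$
Under $h$, the successive states are $x_0$, then $x^*+a(z_0)\mathbf e_1$, then $x^*$ at all later times. Hence
$$J=\frac T2\ \text{ for the tilt }0,\qquad J=\frac{T-1}2+\bar r(a(z_0))\ \text{ for the tilt }\theta^*.\tag{2}$$

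*Step 2: the protocols.* Split the grid $\{0,\frac1M,\dots,1-\frac1M\}^d$ into $\Gamma_+$, where the first coordinate is at least $1/2$, and its complement $\Gamma_0$. Let $\Gamma_1=\Gamma_0+\frac1{2M}\mathbf e_1$. Note that $\chi=0$ on $\Gamma_+$ and $\theta^*=0$ on $\Gamma_0\cup\Gamma_1$.

For $s\in[0,\infty]$, the protocol $\mathsf P_s$ first visits each point of $\Gamma_+$ exactly $pT$ times, in a fixed order. From these transitions it computes
$$\Lambda=\exp\sum_l\Big[\theta^*(z^l)\big(r^l-\tfrac12\big)-\psi(\theta^*(z^l))\Big].$$
It then visits, $pT$ times each and in a fixed order, the points of $\Gamma_1$ if $\Lambda>s$ and those of $\Gamma_0$ otherwise.

In either case every $z\in\mathcal Z$ is within $d/M\le\alpha$ of a visited point, so $\mathsf P_s\in\Pi(\alpha)$. The protocols $\mathsf P_0$ and $\mathsf P_\infty$ are prescribed.

For $j=0,\dots,H$, consider the list $(z^l,y^l)_l$ obtained with the constant function $a\equiv j\eta$ and second grid $\Gamma_{j\bmod2}$. This list is deterministic. Let $\Phi_j$ be the output of the estimator on it, regarded as a function of the rewards and the seed. Let $\mathbb P_0$ and $\mathbb E_0$ refer to i.i.d. uniform rewards, and put $D=\Phi_H-\Phi_0$.

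*Step 3: $D$ must respond to the tilt.* Take $a\equiv j\eta$ and the prescribed protocol with second grid $\Gamma_{j\bmod2}$. The estimator has mean $\mathbb E_0\Phi_j$ under the tilt $0$, and mean $\mathbb E_0[\Phi_j\Lambda]$ under the tilt $\theta^*$. We compare these means with (2) for $j=0$ and $j=H$, and obtain
$$\mathbb E_0[D(\Lambda-1)]\ge\bar r(b)-\tfrac12-4B\ge\frac b{13}-4B.\tag{3}$$

*Step 4: $D$ cannot respond much to a threshold.* Let $\omega(z)=2M\,\mathrm{dist}(z_1,\mathbb Z/M)\in[0,1]$, where $z_1$ is the first coordinate. This function is $0$ on $\Gamma_0$ and $1$ on $\Gamma_1$. For $0\le j<H$, define
$$a_j=\eta(j+\omega)\ \text{ if $j$ is even},\qquad a_j=\eta(j+1-\omega)\ \text{ if $j$ is odd}.$$
Then $a_j$ is $\frac12$-Lipschitz with values in $[0,b]$. It equals $j\eta$ on $\Gamma_{j\bmod2}$ and $(j+1)\eta$ on $\Gamma_{(j+1)\bmod2}$.

Let $j_0$ be the even element of $\{j,j+1\}$ and $j_1$ the odd one. With dynamics $f_{a_j}$, tilt $0$ and protocol $\mathsf P_s$, the rewards are i.i.d. uniform and the output is
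$$\Phi_{j_1}\mathbf 1_{\Lambda>s}+\Phi_{j_0}\mathbf 1_{\Lambda\le s}.$$
Its mean is within $B$ of $T/2$ for every $s$. Comparing with $s=\infty$ and with $s=0$ gives
$$\big|\mathbb E_0[(\Phi_{j+1}-\Phi_j)\mathbf 1_{\Lambda>s}]\big|\le2B,\qquad\big|\mathbb E_0[(\Phi_{j+1}-\Phi_j)\mathbf 1_{\Lambda\le s}]\big|\le2B.$$
These bounds also hold for $s<0$, because $\Lambda>0$.

We sum over $j$ and apply Lemma A.1 with $S=\Lambda-1$, $\varepsilon=2HB$ and $\delta=1/H$. Together with (3), this yields
$$\frac b{13}\le8B+\mathcal R,\qquad\mathcal R=\mathbb E_0\big[|D(\Lambda-1)|\mathbf 1_{|\Lambda-1|>1/H}\big].\tag{4}$$

*Step 5: choice of $H$.* In case (i), put $H^*=(pT\alpha)^{-1/(d+2)}$. In case (ii), put $H^*=(pT\alpha^2\ell)^{-1/(d+4)}$, where $\ell=\log(A/\alpha)\ge1$. Let $H=\max\{1,\lfloor H^*\rfloor\}$, so that $(1+H^*)/3\le H\le1/\alpha$. We claim that $\mathcal R\le b/26$.

If $H=1$, then $\theta^*(z)>0$ requires $\frac34<z_1<\frac34+\frac1{2M}$. No point of $\Gamma_+$ satisfies this, so $\Lambda=1$ and $\mathcal R=0$.

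Now let $H\ge2$. The number of indices $l$ with $\theta^*(z^l)>0$ is at most
$$pT(2bM+1)^d=pT(H/2+1)^d\le pTH^d.$$
We will use that $|\log\Lambda|\le\frac1{2H}$ implies $|\Lambda-1|\le\frac1H$.

In case (i), each term of $\log\Lambda$ is at most $b$ in absolute value. Thus $|\log\Lambda|\le pTH^{d+1}\eta\le\frac1{16H}$, and $\mathcal R=0$.

In case (ii), we have
$$V:=\sum_l\theta^*(z^l)^2\le pTH^{d+2}\eta^2\le\frac1{256\,d^2\ell H^2}.$$
It follows that $0\le\sum_l\psi(\theta^*(z^l))\le V/8\le\frac1{4H}$. By Hoeffding's inequality,
$$\mathbb P_0\Big(|\Lambda-1|>\frac1H\Big)\le\mathbb P_0\Big(\Big|\sum_l\theta^*(z^l)\big(r^l-\tfrac12\big)\Big|>\frac1{4H}\Big)\le2\Big(\frac\alpha A\Big)^{32d^2}.$$
Also $\mathbb E_0\Lambda^4\le\exp(2V)$, so $\|\Lambda-1\|_4\le3$. Under $\mathbb P_0$, both $\Phi_0$ and $\Phi_H$ are within $A$ of $T/2$ in $L^2$, so $\|D\|_2\le2A$. Since $\alpha\le1/4$ and $A\ge1$, the second part of Lemma A.1 gives
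$$\mathcal R\le12\,\alpha^{8d^2}\le12\cdot4^{-7d^2}\alpha\le\frac\alpha{832\,d}\le\frac b{26}.$$

This proves the claim. By (4),
$$B\ge\frac b{208}\ge\frac{H\alpha}{6656\,d}\ge\frac{\alpha+\alpha H^*}{20000\,d},$$
which is the statement in both cases. ∎

For $H=1$, inequality (3) alone gives $B\ge\eta/52$, and it uses only prescribed protocols. Hence the exponent 1 in (1) cannot be improved either.

## B Proof of Theorem 4.2

We use the common setting of Appendix A, with dynamics $f_0$. In this appendix, $\lesssim$ hides constants that depend only on $d,T,p$. Put
$$A=R(\hat J,1/4),\qquad\beta=\frac d{d+2}\ge\frac13,\qquad b_k=2^{-\beta k},\qquad B_k=B(\hat J,d2^{-k}).$$
Fix an integer $k_0\ge12$ with $d2^{-k_0}\le1/4$. Sums over $k$ run from $k_0$ to $3k_0$. Let $\varrho=b_{3k_0+1}$, so that $\varrho\le2^{-k_0}$.

*Step 1: the problems.* Write $|z|=\Delta(z,z_0)$, and let
$$\varphi_k(z)=\min\Big\{1,\frac{(b_k-|z|)_+}{b_k-b_{k+1}}\Big\}.$$
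For parameters $v\in[0,\varrho]$ and $\mu_k\in[0,b_k-b_{k+1}]$, use the tilt
$$\theta(z)=\min\{v,(\varrho-|z|)_+\}+\sum_k\mu_k\varphi_k(z).$$
As functions of $|z|$, the summands have slopes at most 1 in absolute value, and they vary on intervals with disjoint interiors. So $\theta$ is 1-Lipschitz. It is at most $b_{k_0}\le1/16$, and it vanishes for $|z|\ge1/16$, in particular at $z^*$ and at the origin. The return is
$$J=\frac{T-1}2+\bar r\Big(v+\sum_k\mu_k\Big).\tag{5}$$

*Step 2: the protocols.* Let $G_j$ be the set of centers of the dyadic subcubes of $\mathcal Z$ of side $2^{-j}$. Every point of $\mathcal Z$ is within $d2^{-j-1}$ of $G_j$. For $j\ge2$, each coordinate of a point of $G_j$ differs from that of $z_0$ by an odd multiple of $2^{-j-1}$. In particular, $|z|\ge\varrho$ on $G_{k_0-1}$.

Form a list $z^1,\dots,z^n$ by running through $G_{k_0-1},G_{k_0},\dots,G_{3k_0}$ in turn, with each point repeated $pT$ times. Each grid is traversed *by decreasing distance to $z_0$*. Let $n_j$ be the last position occupied by $G_j$.

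Let $\Phi_m$ be the output of the estimator when all the pairs after position $m$ are replaced by the origin. We define all the $\Phi_m$ from the same disturbances $w^1,\dots,w^n$ and the same seed. With $r^l=q(\theta(z^l),w^l)$, put
$$F_m(v,\mu)=\mathbb E\Phi_m,\qquad S_{k,m}=\sum_{l\le m}\varphi_k(z^l)(r^l-\mathbb Er^l).$$
The first $m$ rewards form an exponential family with bounded statistics, and the rewards at the origin are uniform for all parameters. We may therefore differentiate under the expectation:
$$\frac{\partial F_m}{\partial\mu_k}=\mathbb E[\Phi_mS_{k,m}].\tag{6}$$

*Step 3: the effect of stopping.* Let $n_{k-1}\le m\le n_k$. Any protocol that begins with $z^1,\dots,z^m$ contains all the visits to $G_{k-1}$, and so belongs to $\Pi(d2^{-k})$. In particular,
$$|F_m-J|\le B_k.\tag{7}$$

Fix the parameters, and let $E$ be one of the events $\{S_{k,m}>s\}$ or $\{S_{k,m}\le s\}$. It compares a weighted sum of the first $m$ rewards with a constant. Consider the protocol that switches to the origin after position $m$ on $E$, and completes the list otherwise. Its output is $\Phi_m\mathbf 1_E+\Phi_n\mathbf 1_{E^c}$, and its mean is within $B_k$ of $J$. The same holds for $\Phi_n$, so
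$$|\mathbb E[(\Phi_n-\Phi_m)\mathbf 1_E]|\le2B_k.$$

At most $4b_k2^j$ odd multiples of $2^{-j-1}$ lie in $[-b_k,b_k]$. Moreover $(b_k2^k)^d=b_k^{-2}$, by the choice of $\beta$. Therefore
$$\sum_{l\le m}\varphi_k(z^l)^2\le pT\sum_{j\le k}(4b_k2^j)^d\le\frac{K_0}{b_k^2},\qquad K_0=2\cdot4^dpT.$$
Hoeffding's inequality gives $\|S_{k,m}\|_4\lesssim1/b_k$. It also gives $\mathbb P(|S_{k,m}|>\delta)\le2\exp(-8k)$ for $\delta=2\sqrt{K_0k}/b_k$. Since $\|\Phi_n-\Phi_m\|_2\le2A$, Lemma A.1 and (6) yield
$$\Big|\mathbb E[\Phi_nS_{k,m}]-\frac{\partial F_m}{\partial\mu_k}\Big|\lesssim\varepsilon_k:=\frac{\sqrt k\,B_k}{b_k}+A2^{-k}.\tag{8}$$

*Step 4: decomposing the response to $v$.* The function $F_n$ is continuous and piecewise smooth in $v$. For all but finitely many $v$,
$$\frac{\partial F_n}{\partial v}=\mathbb E\Big[\Phi_n\sum_{l:\,|z^l|<\varrho-v}(r^l-\mathbb Er^l)\Big].$$
No point of $G_{k_0-1}$ contributes to this sum. Because of the ordering, the contributing positions in $G_k$ form a final segment $m_k(v)<l\le n_k$. Here $m_k(v)\in[n_{k-1},n_k]$ does not depend on $\mu$. On this segment $\varphi_k=1$, since $\varrho\le b_{k+1}$.

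The inner sum is thus $\sum_k(S_{k,n_k}-S_{k,m_k(v)})$, and (8) gives
$$\Big|\frac{\partial F_n}{\partial v}-\sum_k\frac{\partial}{\partial\mu_k}\big(F_{n_k}-F_{m_k(v)}\big)\Big|\lesssim\sum_k\varepsilon_k.\tag{9}$$

*Step 5: averaging.* Average (9) uniformly over the box of parameters.

For the $k$-th derivative in the sum, integrate first in $\mu_k$. By (7), its average is at most $4B_k/(b_k-b_{k+1})\lesssim\varepsilon_k$ in absolute value.

For $\partial F_n/\partial v$, integrate first in $v$. By (5), (7) and Lemma A.2, its average is at least $\frac1{13}-2B_{3k_0}/\varrho$, and $B_{3k_0}/\varrho\lesssim\varepsilon_{3k_0}$.

Combining these bounds,
$$1\lesssim\sum_{k=k_0}^{3k_0}\frac{\sqrt k\,B_k}{b_k}+A2^{-k_0}.$$
Now $\sum_{k=k_0}^{3k_0}1/k\le3$. So for every large enough $k_0$ there is $k\in[k_0,3k_0]$ with $B_k\gtrsim b_kk^{-3/2}$, where the constant does not depend on $A$. Taking $\alpha=d2^{-k}$ along these values of $k$ proves the theorem. ∎

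**Remark B.1 (One unbroken trajectory)**
Let $d_X=d_U$, so that $f_0(x,u)=u$. Start the system at $0$. Before each pair $(x,u)$ requested by a protocol of Appendix A or B, play the action $0$ and then the action $x$.

The inserted pairs have a zero action or a zero state, so $\chi$ and all our tilts vanish on them. They therefore lead to the state $0$ and then to $x$, with independent uniform rewards. The enlarged sample is a single trajectory, and its sparsity is no larger.

The inserted transitions can be simulated from the original sample and a random seed. Any estimator on the enlarged sample thus gives an estimator on the original one, with the same law under all the problems and protocols used above. Both lower bounds apply to it.

## C Proof of Theorem 4.3

In this appendix, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $d,T,L$. Fix a problem, a protocol in $\Pi(\alpha)$ and $b\in[\alpha,1]$. Put
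$$\zeta=(\alpha/b)^{d/2}p^{-1/2},\qquad\lambda=4+L(1+L).$$
For centers, write $c\sim c'$ if $\Delta(c,c')\le\lambda\alpha$. We need four lemmas. The first is the first-visit principle recalled in Section 2.

**Lemma C.1 (Retained disturbances)**
*Suppose that finitely many fixed disjoint measurable sets each receive at least $k$ pairs, whatever the observations. Then the disturbances of the first $k$ transitions in each of these sets are jointly i.i.d. with law $p_{\mathcal W}$.*

**Proof of Lemma C.1**
Label each retained transition by its set and its rank in that set. To each label $\sigma$, attach a bounded positive measurable function $\gamma_\sigma$ of mean 1 under $p_{\mathcal W}$.

Whether transition $l$ is retained, and with which label, is determined before $w^l$ is drawn. So the product of the factors $\gamma_\sigma(w^l)$ over the retained $l\le m$ is a martingale in $m$. At $m=n$ every label has appeared exactly once, whence $\mathbb E\prod_\sigma\gamma_\sigma(w^\sigma)=1$. By multilinearity, expectations of products of bounded functions of the $w^\sigma$ factorize as claimed. ∎

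**Lemma C.2 (Weights)**
*Each center $c$ has $O(1)$ neighbors $c'\sim c$. Moreover, for $c'\sim c$,*
$$\sum_e\kappa(c,e)\Delta(c,e)\lesssim b,\qquad\sum_e\kappa(c,e)^2\lesssim\Big(\frac\alpha b\Big)^d,\qquad|\kappa(c',e)-\kappa(c,e)|\lesssim\frac\alpha b\,\kappa(c,e).$$

**Proof of Lemma C.2**
Let $N(s)$ be the number of centers within distance $s$ of $c$. The $\alpha$-balls around the centers are disjoint, so $N(s)\lesssim(s/\alpha)^d$ for $s\ge\alpha$. This bounds the number of neighbors.

We also have $N(b)\gtrsim(b/\alpha)^d$. This is trivial if $b<4\alpha$. Otherwise, the $2\alpha$-balls around these $N(b)$ centers cover the points of $\mathcal Z$ within $b/2$ of $c$, a set of volume at least $(b/(2d))^d$.

The denominator of $\kappa$ is therefore $\gtrsim(b/\alpha)^d$. This gives $\kappa(c,e)\lesssim(\alpha/b)^d$, and hence the second inequality. Summing over shells of width $b$ bounds the first sum by a constant times $b\sum_{j\ge0}(j+1)^{d+1}\exp(-j)$.

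Finally, the triangle inequality places $\kappa(c',e)/\kappa(c,e)$ between $\exp(-2\lambda\alpha/b)$ and $\exp(2\lambda\alpha/b)$, and $\alpha\le b$. ∎

We now introduce an ideal recursion. Let $\tilde V_t$ be defined like $\hat V_t$, with $r^{e,t,i}$ and $y^{e,t,i}$ replaced by $\rho(e,w^{e,t,i})$ and $f(e,w^{e,t,i})$. This moves each retained pair to its center and keeps its disturbance.

Let $\mathcal G_t$ be generated by the retained disturbances of time index at least $t$. Then $\tilde V_t$ is $\mathcal G_t$-measurable.

Let $Q_t(z)$ be the expected return from time $t$ when the pair $z$ is played and $h$ is followed afterwards. Its Lipschitz constants satisfy $L_t\le L+L(1+L)L_{t+1}$, as in Lemma A.1 of Fonteneau et al. (2010). They are therefore $O(1)$.

**Lemma C.3 (The ideal recursion)**
*For all $t$ and all $c\sim c'$,*
$$|\mathbb E\tilde V_t(c)-Q_t(c)|\lesssim b,\qquad\|\tilde V_t(c)-Q_t(c)\|_2\lesssim b+\zeta,\qquad\|\tilde V_t(c')-\tilde V_t(c)\|_2\lesssim\alpha+\frac\alpha b\zeta .$$

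**Proof of Lemma C.3**
Write $\tilde V_t(c)=\sum_e\kappa(c,e)Y_e$, where $Y_e$ is the average over $i$ in the recursion. Decompose $Y_e=Q_t(e)+\nu_e+\xi_e$, with $\xi_e=Y_e-\mathbb E[Y_e\mid\mathcal G_{t+1}]$.

Given $\mathcal G_{t+1}$, the summands indexed by $(e,i)$ are independent by Lemma C.1, and they lie in $[0,T]$. So for deterministic coefficients $a_e$,
$$\Big\|\sum_ea_e\xi_e\Big\|_2\le T\Big(\frac1p\sum_ea_e^2\Big)^{1/2}.\tag{10}$$

Writing $y=f(e,w)$, we have
$$\nu_e=\int\big[\tilde V_{t+1}(g_{t+1}(y))-Q_{t+1}(y,h(t+1,y))\big]\,p_{\mathcal W}(dw).$$
Since $g_{t+1}(y)$ is within $2\alpha$ of $(y,h(t+1,y))$,
$$|\mathbb E\nu_e|\le\max_c|\mathbb E\tilde V_{t+1}(c)-Q_{t+1}(c)|+O(\alpha),\qquad\|\nu_e\|_2\le\max_c\|\tilde V_{t+1}(c)-Q_{t+1}(c)\|_2+O(\alpha).$$

Now
$$\tilde V_t(c)-Q_t(c)=\sum_e\kappa(c,e)\big[Q_t(e)-Q_t(c)+\nu_e+\xi_e\big].$$
Backward induction, with Lemma C.2 and (10), proves the first two bounds. It also gives $\|\nu_e\|_2\lesssim b+\zeta$.

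For the third bound, let $a_e=\kappa(c',e)-\kappa(c,e)$. These coefficients sum to zero, so
$$\tilde V_t(c')-\tilde V_t(c)=\sum_ea_e\big[Q_t(e)-Q_t(c)+\nu_e+\xi_e\big].$$
Since $|a_e|\lesssim(\alpha/b)\kappa(c,e)$, the same estimates bound its norm by a constant times $(\alpha/b)(b+\zeta)$. ∎

**Lemma C.4 (Effect of steering)**
*For all $t$ and $c$, $\ \|\hat V_t(c)-\tilde V_t(c)\|_2\lesssim\alpha+\frac\alpha b\zeta$.*

**Proof of Lemma C.4**
The position of a retained pair inside its ball may depend on disturbances of any time index. We therefore dominate the difference by a quantity that does not involve these positions.

Let $\tilde c^{\,e,t,i}=g_{t+1}(f(e,w^{e,t,i}))$. With terms of time index $T$ read as zero, define backwards
$$\mathcal E_t(c)=L\alpha+\sum_e\kappa(c,e)\frac1p\sum_i\mathcal D_{t+1}(\tilde c^{\,e,t,i}),\qquad\mathcal D_t(c)=\sum_{c'\sim c}\Big[\mathcal E_t(c')+|\tilde V_t(c')-\tilde V_t(c)|\Big].$$

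We claim that $|\hat V_t(c)-\tilde V_t(c)|\le\mathcal E_t(c)$ for every realization. A retained pair is within $\alpha$ of its center, so its reward and its successor are within $L\alpha$ of the ideal ones. The center $\hat c=g_{t+1}(y^{e,t,i})$ is then within $4\alpha+L(1+L)\alpha$ of $\tilde c=\tilde c^{\,e,t,i}$. That is, $\hat c\sim\tilde c$. If the claim holds at time $t+1$, then
$$|\hat V_{t+1}(\hat c)-\tilde V_{t+1}(\tilde c)|\le\mathcal E_{t+1}(\hat c)+|\tilde V_{t+1}(\hat c)-\tilde V_{t+1}(\tilde c)|\le\mathcal D_{t+1}(\tilde c).$$
The claim follows by backward induction.

The function $\mathcal D_{t+1}$ is $\mathcal G_{t+1}$-measurable, and $\tilde c^{\,e,t,i}$ is independent of $\mathcal G_{t+1}$ by Lemma C.1. Hence
$$\|\mathcal D_{t+1}(\tilde c^{\,e,t,i})\|_2\le\max_c\|\mathcal D_{t+1}(c)\|_2.$$
Lemmas C.2 and C.3 now give
$$\max_c\|\mathcal E_t(c)\|_2\lesssim\alpha+\frac\alpha b\zeta+\max_c\|\mathcal E_{t+1}(c)\|_2 .$$
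Iterating at most $T$ times proves the lemma. ∎

**Proof of Theorem 4.3**
We have $|Q_0(g_0(x_0))-J|\lesssim\alpha$. Lemmas C.3 and C.4 therefore give
$$B(\mathfrak S_{\alpha,b},\alpha)\lesssim b+\frac\alpha b\zeta,\qquad R(\mathfrak S_{\alpha,b},\alpha)\lesssim b+\zeta.\tag{11}$$

(i) The stated $b$ lies in $[\alpha,1]$ and satisfies $b^{d+4}\ge\alpha^{d+2}/p$, which means that $\frac\alpha b\zeta\le b$. This gives the bias bound.

Next, $\zeta\le p^{-1/2}$. The number $(\alpha^{d+2}/p)^{1/(d+4)}$ is a weighted geometric mean of $\alpha$ and $p^{-1/2}$, so $b\le\alpha+p^{-1/2}$. This gives the error bound.

(ii) Under a protocol in $\Pi(\alpha)$ we have $0<\alpha_{pT}(\mathcal P_n)\le\alpha\le1$. So $\hat\alpha$ is defined, and $\hat\alpha\le2\alpha$.

Fix $k\ge0$ with $2^{-k}\le2\alpha$. Append a fixed grid to the protocol so that it belongs to $\Pi(2^{-k})$. On the event $\hat\alpha=2^{-k}$, every ball of radius $2^{-k}$ already holds $pT$ of the original pairs. The appended transitions are then not retained.

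On this event, $\mathfrak S$ thus equals $\mathfrak S_{2^{-k},b}$ computed on the extended sample, with $b=\max\{2^{-k},(2^{-kd}/p)^{1/(d+2)}\}$. For these parameters $\zeta\le b$, and (11) gives
$$\big\|(\mathfrak S-J)\mathbf 1_{\hat\alpha=2^{-k}}\big\|_2\lesssim2^{-k}+\Big(\frac{2^{-kd}}p\Big)^{\frac1{d+2}}.$$
Summing these two geometric series over $k$ proves the bound on $R(\mathfrak S,\alpha)$. The inequality $B\le R$ completes the proof. ∎
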